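\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\la}{\leftarrow}
\newcommand{\main}{\id{main}}
\newcommand{\lst}{\id{list}}
\newcommand{\run}{\id{run}}
\newcommand{\stp}{\id{step}}
\newcommand{\tst}{\id{test}}
\newcommand{\scan}{\id{scan}}
\newcommand{\tail}{\id{tail}}
\newcommand{\op}{\id{op}}
\newcommand{\ok}{\id{ok}}
\newcommand{\len}{\id{len}}
\newcommand{\cost}{\id{cost}}
\newenvironment{clauses}{\[\begin{array}{rl}}{\end{array}\]\ignorespacesafterend}

\title{Goals as Arguments Make Unfold/Fold Transformations\\ Strictly More Powerful}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
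Pettorossi and Proietti extended the unfold/fold rules to logic programs which
pass goals as arguments, and argued by examples that this adds power. We prove
that it does. Our lower bounds hold for every first order derivation which uses
non-recursive, negation-free definitions and preserves the least Herbrand model
over infinitely many constants, whatever lemmas and goal rearrangements it
applies. They also hold for every single transformation sequence built by the
rules of Pettorossi and Proietti without goal variables or goal arguments.

From a pure program of nine clauses we derive, using one goal argument, a
program whose termination no such first order derivation can match. On ground
goals, the slowdown of each first order result is bounded by no function.

We then consider a program with two primitives, which read an abstract data type
and require instantiated inputs. Tupling with a goal equality yields an
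equivalent program which runs in linear time on all ground goals. Every such
first order derivation yields a program which raises an instantiation error or
takes exponential time in the worst case.
\end{abstract}

\section{Introduction}

In the unfold/fold methodology~\cite{BuD77,TaS84} an efficient program is
derived from a simple one by defining new predicates, unfolding them, applying
lemmas, and folding. For Prolog programs the folding step is a source of trouble.
The atoms to be folded must first be brought together, and moving an atom may
destroy termination, enlarge the search space, or cause a built-in to be called
too early~\cite{BoC94,BCE96}.

Pettorossi and Proietti~\cite{PeP04} proposed to move a goal without running it.
In their language a goal may be passed as an argument, or bound to a variable
by a \emph{goal equality} $G=g$, and called later. Their thesis is that this
allows transformations which are otherwise impossible. They support it by five
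derivations and by timings, and in several cases they show that a natural first
order derivation behaves badly.

Such evidence leaves the thesis open, because a cleverer first order derivation
might always exist. It may use any definition and any true lemma. It may carry
accumulators, counters, and copies of the input, and it may reuse the data
structures of the initial program as a stack. Indeed, Wand~\cite{Wan80} showed
that continuations can often be replaced by first order accumulators. A proof of
the thesis has to exclude all these possibilities at once.

In this paper we give such a proof. We isolate a semantic property, called
\emph{first order definability}, which holds for the result of every derivation
that uses non-recursive, negation-free definitions and preserves the least
Herbrand model over infinitely many constants. It also holds for the result of
every single transformation sequence of~\cite{PeP04} without goal variables or
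goal arguments. We then establish two separations.

\smallskip\noindent
(i) \emph{Termination} (Theorem~\ref{th:termination}). From a pure program
\emph{Tracks} the rules of~\cite{PeP04} derive a program \emph{Tracks}1 with one
goal argument. Every program which is first order definable from \emph{Tracks}
loops on some goal on which \emph{Tracks}1 terminates. On ground goals its cost is
bounded by no function of the cost of \emph{Tracks}1.

\smallskip\noindent
(ii) \emph{Running time} (Theorem~\ref{th:time}). The program \emph{Twice} reads
an abstract data type through two primitives which require instantiated inputs.
The tupling strategy of~\cite{PeP04}, with one goal equality in its definition,
derives an equivalent program which is linear on all ground goals. Every program
which is first order definable from \emph{Twice}, and raises no instantiation
error on ground goals, is exponential in the worst case.

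\smallskip
Both results remain true if the first order derivation may use any library of
recursive predicates, such as lists and arithmetic, which does not call the given
program and does not mention two of the constructors of its input.

Section~\ref{sec:examples} presents the two derivations, and
Section~\ref{sec:fo} defines the class of programs with which we compare them.
Sections~\ref{sec:termination} and~\ref{sec:time} state the lower bounds and the
lemmata leading to them. Section~\ref{sec:final} discusses their scope and earlier
work. The proofs are in the Appendix.

\section{Two Motivating Examples}\label{sec:examples}

Programs are run by LD-resolution, that is, with the leftmost selection
rule~\cite{Apt97}. A goal \emph{terminates} if its LD-tree is finite and no error
is raised. A program is \emph{ordinary} if it has no goal variables and no goal
arguments. By $\cost(P,q)$ we denote the number of nodes of the LD-tree of the
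goal $q$ in the program $P$.

A \emph{transformation sequence} of~\cite{PeP04} is built by four rules.
Rule R1 defines a new predicate by a goal over the predicates of the initial
program. Rule R2 unfolds an atom, using a clause of the initial program or a
definition. Rule R3 folds, using a definition. Rule R4 replaces a goal $g_1$ by a
goal $g_2$ according to a \emph{weak replacement law}. Such a law states that, in
the initial program and in every context $g[\_]$ which avoids the local variables
of $g_1$ and $g_2$, if $g[g_1]$ terminates then so does $g[g_2]$, with the same
outcome (success or failure) and with no greater depth. The law is \emph{strong}
if termination is also preserved in the opposite direction. Rules R2--R4 may be
applied inside goal arguments.

\subsection{Delaying a Sequence of Tests}\label{sec:tracks}

The program \emph{Tracks} is the following.
\begin{clauses}
1.&\main(L)\la \lst(L),\ \run(L,0)\\
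2.&\lst(e(X,Z))\la\\
3.&\lst(c(A,B,L))\la \lst(L)\\
4.&\run(e(X,\ok),Y)\la\\
5.&\run(c(A,B,L),Y)\la \stp(A,B,L,Y,Y1),\ \run(L,Y1)\\
6.&\stp(A,B,L,0,0)\la \tst(A,L)\\
7.&\stp(A,B,L,Y,1)\la \tst(B,L)\\
8.&\tst(l(X,L),L)\la\\
9.&\tst(f(S,T),L)\la \tst(S,L),\ \tst(T,L)
\end{clauses}
The input is a list of \emph{cells} $c(A,B,L)$, each holding two trees. A tree
passes the test if all its \emph{leaves} $l(X,L)$ mention the tail $L$ of the
cell. The list is accepted if it ends with $\ok$ and splits into a prefix, whose
first trees pass the test, and a suffix, whose second trees do. Every ground goal
$\main(t)$ terminates.

\smallskip\noindent
(\emph{Step} A) We define a predicate with a goal argument $C$:
\begin{clauses}
10.&\id{new}(L,Y,C)\la \lst(L),\ C,\ \run(L,Y)
\end{clauses}
(\emph{Step} B) We unfold $\lst$ and $\run$, and distribute conjunction over
disjunction. We move the resulting term equalities to the left by the weak law
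which replaces $(g,\,t_1\!=\!t_2)$ by $(t_1\!=\!t_2,\,g)$, and we simplify them.
These laws are listed in~\cite[Section~5]{PeP04}. We get:
\begin{clauses}
11.&\id{new}(e(X,\ok),Y,C)\la C\\
12.&\id{new}(c(A,B,L),Y,C)\la \lst(L),\ C,\ \stp(A,B,L,Y,Y1),\ \run(L,Y1)
\end{clauses}
(\emph{Step} C) We fold clauses 12 and 1 using clause 10:
\begin{clauses}
13.&\id{new}(c(A,B,L),Y,C)\la \id{new}(L,Y1,(C,\ \stp(A,B,L,Y,Y1)))\\
14.&\main(L)\la \id{new}(L,0,\id{true})
\end{clauses}
The program \emph{Tracks}1 consists of clauses 2--9, 11, 13, and 14. Its
correctness can be seen directly. If $\main(t)$ terminates in \emph{Tracks}, then
the list $t$ does not end in a variable. On such a list the two programs run the
same $\stp$ atoms in the same order, but \emph{Tracks}1 unifies the end of the list
with $e(X,\ok)$ before them, and \emph{Tracks} after them. Hence \emph{Tracks}1
terminates with the same answers.

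A first order program can also reach the end of the list first, by placing
$\stp$ after the recursive call. The steps then run from right to left, and the
first tree of the last cell is tested even when an earlier failure makes it
irrelevant. We will show that no first order derivation avoids both defects.

\subsection{Tupling Two Dependent Passes}\label{sec:twice}

Our second program uses two primitives, which behave like the facts
\begin{clauses}
&\tail(t(E1,E2,L),L)\la\\
&\op(1,t(s(U,V),E,L),U,V)\la\\
&\op(2,t(E,s(U,V),L),U,V)\la
\end{clauses}
except that an \emph{instantiation error} is raised when $\tail(L,L1)$ is selected
with $L$ a variable, or $\op(I,L,U,V)$ is selected with $L$ or $U$ a variable.
The symbols $t$ and $s$ are \emph{reserved}: they occur in input goals and in these
facts, but in no other clause or definition. Thus the terms $t(E1,E2,L)$, which are
the \emph{cells} of this example, form an abstract data type. The program
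\emph{Twice} is the following.
\begin{clauses}
1.&\main(e(X))\la\\
2.&\main(\id{blk}(U,L))\la \scan(1,L,U,V),\ \scan(2,L,V,W)\\
3.&\scan(I,L,U,W)\la \tail(L,L1),\ \op(I,L,U,V),\ \scan(I,L1,V,W)\\
4.&\scan(I,L,U,W)\la \main(L),\ U=W
\end{clauses}
The input is a sequence of blocks of cells. Each block is scanned twice, and the
second pass starts from the value computed by the first. Both passes process the
remaining blocks, so the running time is exponential in the number of blocks.

\smallskip\noindent
(\emph{Step} A) Following the \emph{Deepest} example of~\cite{PeP04}, we define:
\begin{clauses}
5.&\id{tup}(L,U,W,U',W',G)\la \scan(1,L,U,W),\ G=\scan(2,L,U',W')
\end{clauses}
(\emph{Step} B) We unfold both $\scan$ atoms and distribute. We then simplify the
goal argument by the following laws:
\[\begin{array}{rcl}
\tail(L,L1),\ g[\tail(L,L2)]&\longleftrightarrow&\tail(L,L1),\ g[L2=L1]\\
\tail(L,L1),\ g[\main(L)]&\longleftrightarrow&\tail(L,L1),\ g[\id{false}]\\
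\main(L),\ g[\tail(L,L2)]&\longleftrightarrow&\main(L),\ g[\id{false}]\\
\main(L),\ g[\main(L)]&\longleftrightarrow&\main(L),\ g[\id{true}]
\end{array}\]
They are strong laws. Indeed, once the first call has succeeded without error, the
second call terminates and has exactly the effect of the goal which replaces it.

\smallskip\noindent
(\emph{Step} C) We introduce a goal equality for the remaining call of
$\scan(2,\ldots)$, move it to the left, and fold using clause 5. We do the same in
clause 2. The program \emph{Twice}1 consists of clauses 1, 3, 4, and:
\begin{clauses}
6.&\main(\id{blk}(U,L))\la \id{tup}(L,U,V,V,W,G),\ G\\
7.&\id{tup}(L,U,W,U',W',G)\la \tail(L,L1),\ \op(1,L,U,V),\\
&\hspace{2.5cm}\id{tup}(L1,V,W,V',W',G1),\ G=(\op(2,L,U',V'),\ G1)\\
8.&\id{tup}(L,U,W,U',W',G)\la \main(L),\ U=W,\ G=(U'=W')
\end{clauses}
It makes the same calls of $\main$, $\tail$, and $\op$ as \emph{Twice}, in the same
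order, except for those removed by the four laws. So the two programs are equivalent
on goals for $\main$. On a ground goal for $\main$, \emph{Twice}1 visits each cell
and each block header at most once and raises no error. Its cost is linear in the
size of the goal.

\section{First Order Derivations}\label{sec:fo}

We assume an infinite supply of constants. From now on, ordinary programs are sets
of definite clauses. Disjunctions and equalities can be removed by distributing
the former and solving the latter. This neither lengthens derivations nor creates
errors, so it is harmless for lower bounds. By $M(P)$ we denote the least Herbrand
model of~$P$. By $\len(P,q)$ we denote the supremum of the lengths of the
LD-derivations from $q$, and we put $\len(P,q)=\infty$ if one of them raises an
error. Our lower bounds are for $\len$, and hence they hold for the cost of any
error-free evaluation.

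A \emph{ground derivation} is a sequence of ground goals, each obtained from the
previous one by replacing its leftmost atom $A$ by the body of a ground clause
instance with head $A$. It is a \emph{refutation} if it ends with the empty goal.
By lifting~\cite{Apt97}, a ground derivation from an instance of $q$ has length at
most $\len(P,q)$. A ground atom is \emph{provable} if it has a refutation. It is
\emph{reached from} $q$ if it is the leftmost atom of a goal in a ground derivation
from~$q$.

Let $P$ and $Q$ be ordinary programs with the predicate $\main$. We think of $Q$
as derived from $P$. The words `derivation', `provable', and `reached' will refer
to $Q$.

\begin{definition}[Dictionary]
A \emph{dictionary} is a finite set of definite clauses whose heads have predicates
of $Q$ and whose bodies have predicates of $P$. Its only clause for $\main$ is
$\main(X)\la\main(X)$, and similarly for primitives. A \emph{certificate} of a
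ground atom $A$ is a ground instance of a dictionary clause whose head is $A$ and
whose body atoms are in $M(P)$. The atom $A$ is \emph{true} if it has a
certificate, and \emph{false} otherwise.
\end{definition}

A \emph{parameter} is a constant which does not occur in $P$, $Q$, or the
dictionary. A \emph{parameter substitution} replaces parameters by ground terms.
Clearly it preserves clause instances, ground derivations, membership in $M(P)$,
and truth. A ground expression $E$ \emph{generalizes} $E'$ if $E\sigma=E'$ for some
parameter substitution $\sigma$. A ground atom is \emph{$q$-relevant} if it
generalizes an atom reached from $q$. It is \emph{relevant} if it is $q$-relevant
for some ground atom $q$ with predicate $\main$.

\begin{definition}[First Order Definability]\label{def:fo}
$Q$ is \emph{first order definable from} $P$ if there is a dictionary such that
every relevant atom $A$ satisfies the following condition:
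\begin{center}
$A$ is true iff $A$ is the head of a ground clause instance of $Q$ whose body atoms
are true.\quad$(\dagger)$
\end{center}
\end{definition}

Nothing is required about the order of atoms, the structure of the recursion, or
the way in which the clauses of $Q$ were found.

\begin{proposition}\label{prop:class}
Suppose that all ground atoms with predicate $\main$ terminate in $P$. Then $Q$ is
first order definable from $P$ in each of the following cases.

\noindent\textup{(a)} $Q$ is obtained from $P$ by finitely many steps, each of which
either defines a new predicate by definite clauses over the old ones, or changes
the program without changing the least Herbrand model, apart from dropping
auxiliary predicates.

\noindent\textup{(b)} $Q$ ends a transformation sequence of ordinary programs which
starts from $P$ and is built by rules \textup{R1--R4}, using arbitrary weak or
strong replacement laws.
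\end{proposition}

Case (a) includes the rules of Tamaki and Sato~\cite{TaS84} with arbitrary goal
rearrangements and model preserving goal replacements, tupling, conjunctive partial
deduction~\cite{DeS99}, and any composition of these. Case (b) is listed separately
because a replacement law need not preserve the answers of non-terminating goals.

We fix a dictionary and a number $K\geq1$ with the following property: a clause of
$Q$, together with one dictionary clause for each of its atoms, has at most $K$
occurrences of symbols, and so has each dictionary clause alone.

Our basic tool is the replacement of subterms. By
$E[u_1\mapsto v_1,\ldots,u_r\mapsto v_r]$ we denote the result of replacing in $E$,
simultaneously, the outermost occurrences of the ground terms $u_1,\ldots,u_r$. A
ground instance $C\vartheta$ of a clause $C$ \emph{touches} a term $u$ if
$u=w\vartheta$ for a non-variable term $w$ occurring in $C$. A derivation, or a
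proof tree, touches the terms touched by its clause instances. Thus a certificate
touches at most $K$ terms, and a derivation of length $r$ touches at most $Kr$.

\begin{lemma}\label{lem:basic}
\textup{(i)} Replacing terms which a clause instance does not touch yields an
instance of the same clause. Likewise, replacing terms which a ground derivation
does not touch yields a ground derivation.

\noindent\textup{(ii)} Let $E(x)$ be an expression with a variable $x$, and let $u$
be a subterm of a ground term $v$. If $u$ contains a parameter which does not occur
in $E(x)$, then $E(v)[u\mapsto w]=E(v[u\mapsto w])$.

\noindent\textup{(iii)} Let $Q$ be first order definable from $P$, and let $q$ be a
ground atom with predicate $\main$ such that $\len(Q,q)<\infty$. Then a $q$-relevant
atom is true iff it is provable.
\end{lemma}

\section{Separation with respect to Termination}\label{sec:termination}

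In this section $P$ is $\id{Tracks}\cup\id{Lib}$, where $\id{Lib}$ is any pure
ordinary program which shares no predicate with \emph{Tracks} and contains neither
$c$ nor $l$. We assume that $Q$ is first order definable from $P$. Let
$J=(K+1)(K+3)$ and $n=J+2K$.

We use lists of $n$ cells, which depend on two numbers $m$ and $m'$. For
$1\leq i\leq n$, let $T_i(z)$ be the complete binary tree with inner nodes $f$ and
leaves $l(k,z)$, of height $m$ if $i<n$ and of height $m'$ if $i=n$. The
\emph{tags} $k$ of all leaves of all these trees are distinct parameters. Let
$b_1,\ldots,b_n,\omega$ be further parameters. For $1\leq i\leq j\leq n+1$, we define
\[
X_j^j(z)=z,\qquad
X_i^j(z)=c\bigl(T_i(X_{i+1}^j(z)),\ b_i,\ X_{i+1}^j(z)\bigr)\quad\text{if }i<j,
\]
and, for a constant $\kappa$,
\[
N_i=X_i^{n+1}(e(\omega,\omega)),\qquad G_i^\kappa=X_i^{n+1}(e(\kappa,\ok)).
\]
In both lists all first trees pass the test and all second trees fail it. The list
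$G_1^\kappa$ is accepted and $N_1$ is not. We call $q_0=\main(N_1)$ the
\emph{rejected goal}.

Given $j<n$ and a tag $k$ of $T_j$, we define a third list. Let
$H_{n+1}^\kappa=e(\kappa,\ok)$. For $j\leq i\leq n$, let
\[
H_i^\kappa=c\bigl(T_i(H_{i+1}^\kappa),\ l(0,H_{i+1}^\kappa),\ H_{i+1}^\kappa\bigr),
\]
except that for $i=j$ the leaf with tag $k$ is replaced by the constant $0$. For
$i<j$, let $H_i^\kappa=X_i^j(H_j^\kappa)$. This list is accepted only by switching to
the second trees at cell $j$. We call the goals $\main(H_1^{\ok})$, for all choices
of $j$ and $k$, the \emph{switching goals}.

\emph{Tracks}1 examines no tree of the rejected goal, and it does not examine the
tree $T_n$ of a switching goal. We show that $Q$ cannot have both advantages.

\begin{proposition}\label{prop:dichotomy}
For all $m$ and $m'$, either $\len(Q,q_0)\geq 2^m/K$, or $\len(Q,q)\geq 2^{m'}/K$
for some switching goal $q$.
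\end{proposition}

The proof follows the call which is responsible for rejecting $q_0$. We say that a
ground atom $A$ is \emph{$i$-true} if $A[N_i\mapsto G_i^\kappa]$ is true for a fresh
parameter $\kappa$ (the choice of $\kappa$ is immaterial). Such an atom becomes true
when we repair the end of the list only where it is seen through cell $i$. We proceed
in three stages. First, we determine which replacements preserve truth. We write
$u\preceq v$ if each of $\lst(u)$, $\run(u,0)$, and $\run(u,1)$ implies, in $M(P)$, the
corresponding atom for $v$.

\begin{lemma}\label{lem:surgery}
\textup{(i)} Let $u_1,\ldots,u_r$ be cells and $u_i\preceq v_i$ for all $i$. If $A$ has
a certificate which touches no $u_i$, then
$A[u_1\mapsto v_1,\ldots,u_r\mapsto v_r]$ is true.

\noindent\textup{(ii)} For every true atom $A$ and parameter $\kappa$ there are
$a\geq1$ and $j=a+K+1<J$ such that $A[G_a^\kappa\mapsto v,\ \lambda\mapsto w]$ is true
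for every leaf $\lambda$ of $T_j(G_{j+1}^\kappa)$, every $v$ with
$G_a^\kappa\preceq v$, and every ground term $w$.
\end{lemma}

In the next two lemmata we assume that both alternatives of
Proposition~\ref{prop:dichotomy} fail. The second stage shows that one resolution
step moves the responsibility only a bounded distance along the list.

\begin{lemma}\label{lem:step}
Let $A$ be a false atom which is reached from $q_0$ and is $a$-true for some
$a\leq J$. Then a longer derivation from $q_0$ reaches a false atom which is $p$-true
for some $p$ with $J\leq p\leq J+K$.
\end{lemma}

The third stage uses the switching goals to move the responsibility back.

\begin{lemma}\label{lem:back}
If $B$ is reached from $q_0$ and is $p$-true, where $J\leq p\leq J+K$, then $B$ is
$a$-true for some $a\leq J$.
\end{lemma}

Together these lemmata yield arbitrarily long derivations from $q_0$, which is a
contradiction. In the following theorem $|q|$ is the number of distinct subterms of
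$q$, that is, its size when common subterms are shared.

\begin{theorem}[Termination Separation]\label{th:termination}
Let $\id{Lib}$ be a pure ordinary program which shares no predicate with Tracks and
contains neither $c$ nor $l$. Let $Q$ be first order definable from
$\id{Tracks}\cup\id{Lib}$. Then:

\noindent\textup{(1)} some goal $\main(t)$ terminates in Tracks\textup{1} and does not
terminate in $Q$;

\noindent\textup{(2)} there is no function $F:\mathbb N\to\mathbb N$ such that
$\len(Q,q)\leq F(\cost(\id{Tracks}1,q))$ for all ground goals $q=\main(t)$;

\noindent\textup{(3)} there is no polynomial $F$ such that
$\len(Q,q)\leq F(|q|+\cost(\id{Tracks}1,q))$ for all ground goals $q=\main(t)$.
\end{theorem}

\section{Separation with respect to Running Time}\label{sec:time}

In this section $P$ is $\id{Twice}\cup\id{Lib}$, where $\id{Lib}$ is any pure ordinary
program which shares no predicate with \emph{Twice}. We assume that $Q$ is first order
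definable from $P$ and has the same primitives. The reserved symbols $t$ and $s$
occur neither in the dictionary nor in the non-primitive clauses of $P$ and $Q$.

Let $n=3K+2$. For $d\geq1$, the goal $q_d$ applies $\main$ to a sequence of $d$ blocks
of $n$ cells each, ended by $e(k_*)$. Block $\ell$ has the header
$\id{blk}(k_{\ell,0},\_)$, and its $i$-th cell is
\[
t\bigl(s(k_{\ell,i-1},k_{\ell,i}),\ s(k_{\ell,n+i-1},k_{\ell,n+i}),\ \_\bigr),
\]
where $\_$ is the rest of the sequence. The constant $k_*$ and the \emph{keys}
$k_{\ell,r}$ are distinct parameters. For $1\leq r\leq 2n$, we call
$s(k_{\ell,r-1},k_{\ell,r})$ \emph{entry $r$} of the block. The cells have
\emph{positions} $1,\ldots,nd$. The goal $q_d$ succeeds in \emph{Twice} and has $O(nd)$
symbols, even without sharing.

Until Theorem~\ref{th:time} we assume that $\len(Q,q_d)<\infty$. Some refutations of
$q_d$ may be short, because they exploit coincidences among the arguments of a call.
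We construct a refutation which exploits none, and we count the independent copies
of the input in it.

An element of a set of ground expressions is \emph{most general} if each of its
generalizations in the set differs from it only by a renaming of parameters. Every
element has a most general generalization in the set, since an expression has
finitely many generalizations up to renaming.

\begin{definition}[Generic Tree]
A \emph{generic tree} for $q_d$ has at each node $\nu$ a ground clause instance
$C_\nu$: $A_\nu\la B_1,\ldots,B_r$ of $Q$ such that:
(i)~$A_\nu$ is $q_d$-relevant and most general among the true atoms;
(ii)~$C_\nu$ is most general among the instances of its clause whose body atoms are
true; and
(iii)~$\nu$ has children $\nu_1,\ldots,\nu_r$, with parameter substitutions
$\sigma_{\nu_i}$ such that $A_{\nu_i}\sigma_{\nu_i}=B_i$.
The atom at the root is mapped to $q_d$ by a further parameter substitution.
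\end{definition}

By composing the substitutions, we map the terms at a node to terms at any of its
ancestors, and finally to terms over $q_d$. In this way the subtree at $\nu$ gives a
refutation of $A_\nu$, in which every smaller subtree occupies a contiguous segment.

\begin{lemma}\label{lem:generic}
There is a finite generic tree for $q_d$. For each of its nodes $\nu$:

\noindent\textup{(i)} every term of $A_\nu$ with top symbol $t$ or $s$ is touched by
every refutation of $A_\nu$;

\noindent\textup{(ii)} the goal $A_\nu$ raises no error, and every cell touched by a
refutation of $A_\nu$ occurs in $A_\nu$;

\noindent\textup{(iii)} the cells in the atoms of the children of $\nu$ are mapped to
cells of $A_\nu$.
\end{lemma}

By (iii), each cell of $A_\nu$ is mapped to a cell of $q_d$, from which it inherits a
position and a block. Its \emph{spine}, obtained by repeatedly taking the last
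argument of $t$ and $\id{blk}$, runs through consecutive positions. If the spine ends
with a parameter, we call the cell \emph{loose}. Otherwise it ends with $e(\kappa)$ for
a parameter $\kappa$. Then we call the cell a \emph{$\kappa$-cell}, and the pair
$(\nu,\kappa)$ a \emph{copy}. The \emph{front} of the copy is the least position of a
$\kappa$-cell of $A_\nu$. A copy $(\nu_i,\kappa')$ at a child of $\nu$ is a \emph{child}
of the copy $(\nu,\kappa'\sigma_{\nu_i})$. So the copies form a forest.

The next lemma says that a clause can access a copy only near its front.

\begin{lemma}\label{lem:front}
\textup{(i)} At each node there are at most $K$ copies, and $A_\nu$ has at most $K$
loose cells.

\noindent Let $(\nu,\kappa)$ be a copy with front $\varphi\leq nd-K$.

\noindent\textup{(ii)} $A_\nu$ has a $\kappa$-cell $Y$, at a position at most
$\varphi+K$, with two properties. First, $\kappa$ and the parameters of $Y$ which are
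mapped to keys of later blocks occur in $C_\nu$ only inside occurrences of $Y$. Second,
$\main(H)\in M(P)$ for every header $H$ on the spine of $Y$.

\noindent\textup{(iii)} Every child of $(\nu,\kappa)$ has front at most $\varphi+K$.
Every loose cell at a child of $\nu$ which is mapped to a $\kappa$-cell has position at
most $\varphi+2K$.
\end{lemma}

Consequently, a single copy could serve both passes over a block only by running
them almost in step, and the instantiation errors forbid this.

\begin{lemma}\label{lem:double}
Let $2\leq\ell\leq d$ and $h=(\ell-1)n$. Every copy with front at most $h-K$ has two
descendants with fronts at most $h+2K+1$, neither of which descends from the other.
\end{lemma}

\begin{theorem}[Exponential Separation]\label{th:time}
Let $\id{Lib}$ be a pure ordinary program which shares no predicate with Twice. Let $Q$
be first order definable from $\id{Twice}\cup\id{Lib}$, with the primitives and reserved
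symbols of Section~\ref{sec:twice}. There are a constant $K$ and ground goals
$q_1,q_2,\ldots$ for $\main$, where $q_d$ has $O(d)$ symbols, such that for every $d$
either $q_d$ raises an instantiation error in $Q$, or it has an LD-derivation of length
at least $2^{d-1}/K$. In contrast, Twice\textup{1} raises no error and has linear cost on
every ground goal for $\main$.
\end{theorem}

\section{Final Remarks and Related Work}\label{sec:final}

Our theorems are about derivability. Ordinary programs as good as \emph{Tracks}1 and
\emph{Twice}1 do exist: one can represent goals by terms and add an interpreter, as in
defunctionalization~\cite{Rey72}. That interpreter is a new recursive predicate which
calls the predicates of the initial program. The theorems show that neither it nor any
substitute can be reached from non-recursive definitions. They do not cover derived
programs with cut or negation, lemmas which rely on a finite signature, or
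specializations which change the meaning of a predicate outside a given set of calls.
Repeated transformation sequences are covered when they preserve the least Herbrand
model.

The language, the rules, and the derivation patterns of Section~\ref{sec:examples} are
due to Pettorossi and Proietti~\cite{PeP04}. Related techniques for functional programs
are continuations~\cite{Wan80}, circular programs~\cite{Bir84}, and higher order
generalization~\cite{PeS87}. Our contribution consists of the two programs and the lower
bounds.

Limits of the unfold/fold rules were studied by Kott~\cite{Kot85} and Zhu~\cite{Zhu94}.
Zhu gives a necessary condition for derivability in the system of Burstall and
Darlington, and a bound on the efficiency it can gain. Bounds on the speedups of
supercompilation and distillation are discussed in~\cite{Ham21}. These results concern
particular rules or algorithms. We know of no earlier lower bound which separates
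derivations with goals as arguments from first order derivations with arbitrary lemmas.
Definability has been used as an invariant of transformations in Horn clause
verification~\cite{DFPP18}, where the issue is the existence of models expressible by
constraints.

\emph{Tracks}1 implements a coroutining rule which delays unboundedly many atoms.
Compiling control~\cite{BDK89} translates such rules into left-to-right programs, and for
unbounded conjunctions Nys and De Schreye~\cite{NyD17} represent lists of atoms as terms.
Theorem~\ref{th:termination} shows that some such extension of conjunctive partial
deduction is necessary. Hr\r{u}za and \v{S}t\v{e}p\'anek~\cite{HrS04} show that their
algorithm for removing continuations fails when continuations can grow without bound.
Our result applies to all methods covered by Proposition~\ref{prop:class}.

Comparing language features over opaque data, as in Theorem~\ref{th:time}, goes back to
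Paterson and Hewitt~\cite{PaH70}. Separations in running time are known for
mutation~\cite{Pip97}, lazy evaluation~\cite{BJM97}, and effect handlers~\cite{HLL20}.
Those works compare all programs of two languages, whereas we compare the programs
derivable from a given one. Our generic trees are similar in spirit to the canonical
databases of Chandra and Merlin~\cite{ChM77}.

We leave open whether the exponential worst case gap of Theorem~\ref{th:time} can be
obtained without primitives, and whether goal equalities add power to derivations which
already use continuations.

\section*{Appendix}

We prove, in this order, the results of Sections~\ref{sec:fo}, \ref{sec:termination},
and~\ref{sec:time}.

\begin{proof}[Proof of Proposition~\ref{prop:class}]
(a) By induction on the steps, the meaning of each predicate is given by an existential
positive formula over $M(P)$. Putting these formulas in disjunctive normal form and
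solving their equalities, we get a dictionary whose true atoms are those of $M(Q)$. Since
$M(Q)$ is a fixpoint of the immediate consequence operator, $(\dagger)$ holds for all
ground atoms.

(b) Let $P'$ be $P$ together with all definitions of the sequence. The dictionary consists
of these definitions and of the clauses $p(\bar X)\la p(\bar X)$ for the predicates $p$ of
$P$. The true atoms are those of $M(P')$. As in~\cite{PeP04}, write each predicate as one
clause $\id{hd}\la\id{bd}$ with distinct variables in the head. Every clause in the sequence
has the following property:
\begin{center}
if a ground atom $\id{hd}\,\vartheta$ terminates in $P'$, then $\id{bd}\,\vartheta$
terminates in $P'$ with the same outcome,
\end{center}
where $\vartheta$ binds only the variables of the head. This is clear for the clauses of
$P'$. Rules R2 and R3 preserve the property, because in an ordinary goal they only remove
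or insert a resolution step with a clause of $P'$. Rule R4 preserves it by the definition
of a replacement law: we express $\vartheta$ by equalities in the context, and we unfold
the new predicates which occur in the context.

Hence $(\dagger)$ holds for all ground atoms which terminate in $P'$. It remains to show
that relevant atoms do. Suppose that a ground goal $(A,g)$ terminates in $P'$, and that a
ground step of $Q$ leads to $(g',g)$. Instances of terminating ordinary goals terminate, so
$g'$ terminates by the above property. If $g'$ succeeds then so does $A$, and then $g$
terminates. Thus $(g',g)$ terminates. By induction, every atom reached from a ground goal
for $\main$ terminates in $P'$. Finally, a parameter substitution preserves infinite
LD-derivations and errors, so the generalizations of a terminating atom terminate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
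(i) Let $\rho$ be the replacement and $C\vartheta$ the instance. Let $\vartheta'$ map each
variable $X$ to $(X\vartheta)\rho$. By induction on the terms $w$ of $C$ we have
$(w\vartheta)\rho=w\vartheta'$.

(ii) A subterm of $E(v)$ which contains the parameter either lies within a substituted
occurrence of $v$, or properly contains one. In the second case it is larger than $u$.

(iii) The ground derivations from a $q$-relevant atom $A$ have bounded length, because they
are mapped to continuations of a derivation from $q$. We use induction on their maximal
length. Consider a ground clause instance $A\la B_1,\ldots,B_r$. If $B_1,\ldots,B_{i-1}$ are
provable, then $B_i$ is $q$-relevant and the induction hypothesis applies to it. Proceeding
from left to right, we find that all $B_i$ are true iff all are provable. The claim follows
from $(\dagger)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surgery}]
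For $y\neq0$ the atom $\run(u,y)$ is equivalent in $M(P)$ to $\run(u,1)$, and $\run(u,1)$
implies $\run(u,y')$ for every $y'$.

(i) Let $\rho$ be the replacement. By Lemma~\ref{lem:basic}(i) it suffices to show that
$\alpha\rho\in M(P)$ for each body atom $\alpha$ of the certificate. Take a proof tree of
$\alpha$ in $P$, and prune it at all atoms $\lst(u_i)$ and $\run(u_i,y)$. The images of these
atoms under $\rho$ are in $M(P)$, by $u_i\preceq v_i$ and the initial remark. The remaining
clause instances touch no $u_i$, because $c$ occurs only in the heads of clauses 3 and 5. So
their images are clause instances, and $\alpha\rho\in M(P)$.

(ii) We omit the superscript $\kappa$. The \emph{list argument} of an atom is its first
argument for $\main$, $\lst$, and $\run$, its third for $\stp$, and its second for $\tst$. The
\emph{suffixes} of a term are the term itself and, if it is a cell, the suffixes of its tail.
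The \emph{index} of an atom is the least $i$ such that $G_i$ is a suffix of its list argument,
if there is such an $i$.

Fix a certificate of $A$. Divide $\{1,\ldots,J\}$ into $K+1$ intervals
$\{a,\ldots,j+1\}$, where $j=a+K+1$. Discard an interval if it contains the index of a body
atom of the certificate, or if the certificate touches $G_a$ or a leaf of $T_j(G_{j+1})$. Each
symbol occurrence of the dictionary clause discards at most one interval, so some interval
remains. We choose it.

We argue as in (i), pruning the proof tree of a body atom $\alpha$ at $\lst(G_a)$ and
$\run(G_a,y)$. We only need to show that no remaining clause instance touches $\lambda$. Such an
instance would be the instance $\tst(\lambda,G_{j+1})$ of clause 8. In a proof tree, the list
argument of a child is that of its parent, or its tail, and the second case arises only in
clauses 3 and 5. So $G_{j+1}$ would be a suffix of the list argument of $\alpha$, and the index
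of $\alpha$ would be at most $j+1$. By the choice of the interval it would be less than $a$.
Then the path from $\alpha$ to $\tst(\lambda,G_{j+1})$ would pass from $G_a$ to $G_{a+1}$, and at
that point it has been pruned.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\kappa$ be fresh and $A'=A[N_a\mapsto G_a^\kappa]$. The atom $A'$ is true. Let $\theta$ map
$\omega$ and $\kappa$ to $\ok$. Then $A'\theta=A\theta$, and this atom is reached from
$q_0\theta$. So $A'$ is relevant, and by $(\dagger)$ there is a clause instance
$A'\la B'_1,\ldots,B'_r$ with true body atoms. This instance and certificates of its body atoms
touch at most $K$ terms. Hence, for some $p$ with $J\leq p\leq J+K$, they touch neither
$G_p^\kappa$ nor $N_p$.

We apply $[G_p^\kappa\mapsto N_p]$. By Lemma~\ref{lem:basic}(i) and (ii) we get a clause instance
$A\la B_1,\ldots,B_r$. For a fresh $\kappa'$ we have
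\[
B_i[N_p\mapsto G_p^{\kappa'}]\;=\;B'_i[G_p^\kappa\mapsto G_p^{\kappa'},\ N_p\mapsto G_p^{\kappa'}].
\]
Since $G_p^\kappa\preceq G_p^{\kappa'}$ and $N_p\preceq G_p^{\kappa'}$, Lemma~\ref{lem:surgery}(i)
shows that every $B_i$ is $p$-true.

Since $A$ is relevant and false, some $B_i$ is false by $(\dagger)$. Take the first one. The atoms
before it are true, and so, from left to right, each of them is reached and is provable by
Lemma~\ref{lem:basic}(iii). Thus $B_i$ is reached by a proper extension of the derivation which
reaches $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:back}]
Let $D$ be a ground derivation from $q_0$ which reaches $B$. Let $\kappa,\kappa',\delta,\delta'$ be
fresh parameters. We write $G_i$ for $G_i^\kappa$. Apply Lemma~\ref{lem:surgery}(ii) to the true
atom $B'=B[N_p\mapsto G_p]$, and obtain $a$ and $j=a+K+1<J\leq p$.

The length of $D$ is less than $2^m/K$. So $D$ does not touch some leaf $\lambda=l(k,N_{j+1})$ of
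$T_j(N_{j+1})$. We use the lists $H$ defined by this $j$ and this $k$. We write $H_i$ for
$H_i^{\kappa'}$ and $q$ for the switching goal $\main(H_1^{\ok})$. Let
\[
E(x,y,z)=B[N_a\mapsto x,\ \lambda\mapsto y,\ N_p\mapsto z],
\]
so that $B=E(N_a,\lambda,N_p)$.

\smallskip\noindent
\emph{Step 1: the atom $B_1=E(H_a,\delta,G_p)$ is true.}
On terms without $\kappa$ the replacement $[N_p\mapsto G_p]$ is injective, since
$[G_p\mapsto N_p]$ inverts it. It maps $N_a$ to $G_a$ and $\lambda$ to $l(k,G_{j+1})$, and neither of
these images occurs in $G_p$. Therefore
\[
B_1=B'[G_a\mapsto H_a,\ l(k,G_{j+1})\mapsto\delta].
\]
We have $G_a\preceq H_a$, because $\lst(H_a)$ and $\run(H_a,0)$ hold and $\run(G_a,1)$ does not. So
$B_1$ is true by the choice of $a$ and $j$.

\smallskip\noindent
\emph{Step 2: $B_1$ is $q$-relevant.}
Let $\theta$ map $\omega$, $\kappa$, and $\kappa'$ to $\ok$, map $\delta$ to $0$, and map $b_i$ to
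$l(0,H_{i+1}^{\ok})$ for $j\leq i\leq n$. By downward induction on $i$ we have
\[
N_i[\lambda\mapsto\delta]\,\theta=H_i\theta=H_i^{\ok}\ \text{ for all }i,
\qquad N_i\theta=G_i\theta=H_i^{\ok}\ \text{ for }i>j.
\]
By Lemma~\ref{lem:basic}(i), $D[\lambda\mapsto\delta]\,\theta$ is a ground derivation from $q$. It
reaches the atom
$B[\lambda\mapsto\delta]\,\theta=E(N_a[\lambda\mapsto\delta],\delta,N_p)\,\theta=B_1\theta$.

\smallskip\noindent
\emph{Step 3: the atom $E(H_a,\delta,N_p)$ is true.}
By Steps 1 and 2 and Lemma~\ref{lem:basic}(iii), $B_1$ has a refutation. Its image under $\theta$
continues a derivation from $q$, so its length is less than $2^{m'}/K$. Hence it does not touch some
leaf $\mu$ of $T_n(G_{n+1})$. Put $G_i^-=G_i[\mu\mapsto\delta']$. Since $\mu$ contains $\kappa$,
Lemma~\ref{lem:basic}(i) and (ii) show that
\[
B_2=B_1[\mu\mapsto\delta']=E(H_a,\delta,G_p^-)
\]
is provable. It generalizes $B_1$, so it is $q$-relevant and true.

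Since $n-p\geq K$, a certificate of $B_2$ does not touch $G_i^-$ for some $i$ with $p\leq i\leq n$.
Both trees in the last cell of $G_i^-$ fail the test, so $G_i^-\preceq N_i$. By
Lemmata~\ref{lem:surgery}(i) and~\ref{lem:basic}(ii), the atom
$B_2[G_i^-\mapsto N_i]=E(H_a,\delta,N_p)$ is true.

\smallskip\noindent
\emph{Step 4: $B$ is $a$-true.}
Substituting $\lambda$ for $\delta$, we find that $B_3=E(H_a,\lambda,N_p)$ is true. Since $j-a=K+1$, a
certificate of $B_3$ does not touch $H_i$ for some $i$ with $a\leq i<j$. The second tree of this cell
is the parameter $b_i$, so $\run(H_i,1)$ does not hold and $H_i\preceq G_i$. As $H_a=X_a^i(H_i)$ and
$H_i$ contains $\kappa'$, Lemmata~\ref{lem:surgery}(i) and~\ref{lem:basic}(ii) show that
\[
B_3[H_i\mapsto G_i]=E(G_a,\lambda,N_p)=B[N_a\mapsto G_a]
\]
is true.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
Suppose that both alternatives fail. The atom $q_0$ is false and $1$-true. Applying
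Lemmata~\ref{lem:step} and~\ref{lem:back} alternately, we obtain arbitrarily long ground derivations
from $q_0$. This contradicts $\len(Q,q_0)<2^m/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:termination}]
The number $n$ depends only on $Q$ and its dictionary. On the rejected goal, \emph{Tracks}1 walks down
the list and fails, with cost $O(n)$. This remains so if the trees $T_1,\ldots,T_n$ are replaced by
distinct variables. On a switching goal, exactly one of clauses 6 and 7 succeeds at each cell. After
cell $j$ the state is $1$, and clause 6 no longer applies. So the cost is $O(n2^m)$, and this remains
so if the tree $T_n$ is replaced by a variable.

(1) Suppose that $Q$ terminates on all these non-ground goals. The first of them gives a bound on
$\len(Q,q_0)$ which is independent of $m$ and $m'$. Choose $m$ such that $2^m/K$ exceeds it. For this
$m$ there are finitely many switching goals with a variable in place of $T_n$. They give a bound,
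independent of $m'$, on $\len(Q,q)$ for all switching goals $q$. A large $m'$ now contradicts
Proposition~\ref{prop:dichotomy}.

(2) A function $F$ would give the same two bounds.

(3) Replace all tags by the constant $0$. This is a parameter substitution, so the lower bounds of
Proposition~\ref{prop:dichotomy} persist. The upper bounds for \emph{Tracks}1 are unchanged, and each
goal now has $O(n(m+m'))$ distinct subterms. Suppose that $F$ has degree $r$, and take $m'=(r+1)m$. The
bound given by $F$ is $O(m^r)$ for the rejected goal and $O(2^{rm})$ for the switching goals. For large
$m$ these are less than $2^m/K$ and $2^{m'}/K$, respectively, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
We start with a most general true generalization of $q_d$. Suppose that $A_\nu$ has been chosen. By
$(\dagger)$ it is the head of a clause instance with true body atoms. Generalize this to a most general
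such instance. Its head generalizes $A_\nu$, so it is relevant, and it is true by $(\dagger)$. Hence it
is a renaming of $A_\nu$, and we may take it to be $A_\nu$. This gives $C_\nu$. By
Lemma~\ref{lem:basic}(iii), applied from left to right, its body atoms are $q_d$-relevant. We choose most
general true generalizations of them as the atoms of the children. An atom at depth $i$ generalizes an
atom reached from $q_d$ in at least $i$ steps. So the tree has bounded depth, and it is finite.

(i) Otherwise we could replace the term by a fresh parameter throughout the refutation. This would give
a provable, hence true, generalization of $A_\nu$ which is not a renaming.

(ii) An error in an LD-derivation from $A_\nu$ would persist under a parameter substitution, and so it
would occur for an atom reached from $q_d$. By lifting, $q_d$ would raise an error, since an argument
which is a variable in an instance of a goal is a variable in that goal. This is excluded.

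In an LD-derivation from $A_\nu$, every term with top symbol $t$ or $s$ is a ground subterm of $A_\nu$.
Indeed, non-primitive clauses do not contain these symbols. A primitive is selected only when its cell
argument is not a variable, so on success that argument is, by induction, a cell of $A_\nu$. Every ground
refutation lifts to an LD-derivation, and only primitive steps touch cells.

(iii) By (i), a cell of $A_{\nu_i}$ is touched by the refutation given by the subtree at $\nu_i$. Its image
is touched by the refutation of $A_\nu$, and (ii) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:front}]
Fix certificates for the head and the body atoms of $C_\nu$, and proof trees in $P$ for the body atoms of
these certificates. A certificate touches no cell, since $t$ is reserved.

(i) Each cell of $A_\nu$ is touched by one of the proof trees which belong to the certificate of $A_\nu$.
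Otherwise, replacing it by a fresh parameter would give a strictly more general true atom. There are at
most $K$ of these proof trees. One for a library atom touches no cell, and one for a primitive touches one
cell. One for $\main$ or $\scan$ touches only cells on a single spine, and that spine ends with a term
$e(\ldots)$. Both bounds follow.

(ii) Consider the $K+1$ cells at positions $\varphi,\ldots,\varphi+K$ on the spine of a $\kappa$-cell at
position $\varphi$. One of them, which we call $Y$, is not touched by $C_\nu$ and is not the cell argument of
a primitive atom in the certificates. So in our proof trees $Y$ is touched only by primitive children of
atoms $\scan(I,Y,u,w)$. By the proof of (i), at least one such atom occurs. It is in $M(P)$, and by clauses
2--4 this implies $\main(H)\in M(P)$ for every header $H$ on the spine of $Y$.

Let $\gamma$ rename the parameters listed in the statement to fresh ones, and let
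$\rho=[Y\mapsto Y\gamma]$. If $\scan(I,Y,u,w)\in M(P)$, then $u$ and $w$ are parameters which are mapped to
keys of the block of $Y$. They are fixed by $\gamma$ and by $\rho$. Hence the image of this atom under
$\rho$ equals its image under $\gamma$, and it is in $M(P)$. We prune the proof trees at these atoms and
apply Lemma~\ref{lem:basic}(i). It follows that $C_\nu\rho$ is an instance of the same clause as $C_\nu$, with
true body atoms.

Moreover $C_\nu\rho$ generalizes $C_\nu$. So it is a renaming of $C_\nu$ and has equally many distinct
parameters. If one of the listed parameters occurred in $C_\nu$ outside $Y$, then $C_\nu\rho$ would have more.

(iii) Let $Z$ be a cell of $A_{\nu_i}$ which is mapped to a $\kappa$-cell, and fix an occurrence of $Z$. Its
image in $B_i$ contains an occurrence of $\kappa$, and by (ii) this lies inside an occurrence of $Y$. The
occurrences of $Z\sigma_{\nu_i}$ and of $Y$ are therefore nested. If the first contains the second, then $Z$
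has position at most $\varphi+K$. Otherwise the occurrence of $Y$ is the image of a cell $Z'$ of $A_{\nu_i}$,
which has position at most $\varphi+K$ and has $Z$ on its spine. If $Z$ belongs to a copy, then $Z'$ belongs
to the same copy. If $Z$ is loose, then so are all cells from $Z'$ to $Z$, and by (i) there are at most $K$ of
them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Let $(\nu,\kappa)$ be the copy, and let $D$ be the refutation of $A_\nu$ given by the subtree at $\nu$. The
cell $Y$ of Lemma~\ref{lem:front}(ii) has position at most $h$, so it precedes block $\ell$. Since $\kappa$
occurs only inside $Y$, the atom $A_\nu$ has exactly one $\kappa$-cell at each of the positions
$h+1,\ldots,h+n$, namely the one on the spine of $Y$. Since $\main$ holds for the header of block $\ell$, the
first two arguments of these cells have top symbol $s$. We number them as entries $1,\ldots,2n$, as in $q_d$.
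A step \emph{uses} an entry if it is an $\op$ step which touches it.

\smallskip\noindent
\emph{The order of the entries.}
By Lemma~\ref{lem:generic}(i), $D$ uses entry $2n$. We claim that, for $r\geq2$, every use of entry $r$ is
preceded by a use of entry $r-1$. Let entry $r$ be $s(u,v)$. The parameter $u$ is mapped to $k_{\ell,r-1}$ and
occurs in $A_\nu$ only inside $Y$. Hence it can occur only as the first argument of entry $r$ and the second
argument of entry $r-1$. Lift $D$ to an LD-derivation. Only $\op$ can extract an argument from a term with top
symbol $s$. So $u$ occurs only inside such terms until an $\op$ step returns it by using entry $r-1$. But entry
$r$ can be used without error only if the third argument of $\op$ is already $u$. This proves the claim.

\smallskip\noindent
\emph{A single path of copies.}
Suppose that the lemma fails for $(\nu,\kappa)$. By Lemma~\ref{lem:front}(iii), the children of a copy with
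front at most $h+K+1$ have fronts at most $h+2K+1$. So $(\nu,\kappa)$, and each of its descendants with front at
most $h+K+1$, has at most one child. Follow these unique children, starting from $(\nu,\kappa)$. We stop at a
childless copy with front at most $h+K+1$, or at the first copy with front greater than $h+K+1$. In the second
case we call its node $\mu$. The other nodes of this path are the \emph{inner nodes}. A child of an inner node
which is not on the path is a \emph{side node}.

Call a cell in the subtree at $\nu$ \emph{marked} if it is mapped to a $\kappa$-cell of $A_\nu$. At a node of the
path, a marked cell is loose or belongs to the copy on the path. At a side node, all marked cells are loose. We
claim that at all these nodes each marked loose cell has position at most $h+3K+1$. There is no such cell at
$\nu$. At a child of an inner node, such a cell is mapped to a marked cell of the parent. If that cell is loose we
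use induction, and otherwise we use Lemma~\ref{lem:front}(iii).

\smallskip\noindent
\emph{The contradiction.}
Entries $n$ and $2n$ both lie in the cell at position $h+n>h+3K+1$. By Lemma~\ref{lem:generic}(ii), they are not
used in the subtree of a side node. They are not used at an inner node either, because a most general true
primitive atom has no copy. Since $D$ uses entry $2n$, the node $\mu$ exists, and all uses of entries $n$ and $2n$
lie in the segment of $D$ given by the subtree at $\mu$.

The copy at $\mu$ has front greater than $h+K+1$, and $A_\mu$ has at most $K$ loose cells. So, for some $i$ with
$1\leq i\leq K+1$, the $\kappa$-cell at position $h+i$ is not the image of a cell of $A_\mu$. By
Lemma~\ref{lem:generic}(ii), entry $n+i$ is not used in the segment of $\mu$. However, a use of entry $2n$ is
preceded by a use of entry $n+i$, and this is preceded by a use of entry $n$. The first and the last of these
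three steps lie in the segment of $\mu$, which is contiguous. So the middle one does too, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
The statement about \emph{Twice}1 was shown in Section~\ref{sec:twice}. If $\len(Q,q_d)=\infty$ there is nothing
more to prove. Otherwise take a generic tree for $q_d$. The atom at its root is true, has predicate $\main$, and
generalizes $q_d$. So it has a copy with front $1\leq n-K$.

We apply Lemma~\ref{lem:double} for $\ell=2,\ldots,d$ in turn. This is possible because
$h+2K+1\leq(h+n)-K$. Each round doubles the number of copies, and none of the copies obtained descends from
another. We end with $2^{d-1}$ distinct copies. By Lemma~\ref{lem:front}(i) the tree has at least $2^{d-1}/K$
nodes. It gives a ground refutation of $q_d$ with one step for each node, and this lifts to an LD-derivation of
the same length.
\end{proof}

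\end{document}
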